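\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newcommand{\bs}{\boldsymbol}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}

\title{Trading spikes for neurons and synaptic time constants in noise-free integrate-and-fire networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Kushnir and Den{\`e}ve showed that a network of integrate-and-fire neurons can encode its input with fewer spikes if it is given more types of slow synaptic current and more neurons. We study how far this trade can go. A noise-free network of $N$ neurons with $m\geq1$ types of slow current has to represent a $J$-dimensional input with error $\omega$ per component. The input starts from rest, and the part of its derivative of order $n=m+1$ that the network cannot reproduce between spikes is bounded by $M$ in each component. When $\nu=(M/\omega)^{1/n}$ is large compared with all decay rates and $N>J^2$, we prove that the smallest worst-case population rate is
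$$
\nu\left(1+\frac{nJ}{n+\ln N}\right)
$$
up to absolute constants. For $J<N\leq J^2$ we determine it within a factor of order $1+\sqrt{\ln J}$. The lower bound holds for every decoder and every recurrent feedback driven by the spikes. The upper bound uses an online linear readout and a prescribed, spontaneously active initial state. As a consequence, $J+1$ neurons can track a bounded band-limited input, switched on smoothly, with an error that decreases exponentially in $m$ at a firing rate that does not grow with $m$. We also show that, at high accuracy and with a linear readout, knowing that the input consists of undamped oscillations of given frequencies saves at most a factor of order $n^2$. The absolute constants are very large, so the results describe scaling only.

\section*{Introduction}

In the efficient balanced network of \cite{Boerlin}, the membrane voltages are projections of a representation error, and every spike corrects this error. The error is inversely proportional to the population rate. This scaling, its robustness and its geometry have been studied in detail \cite{Kadmon,Calaim}, and the framework has been extended to neurons with diverse filters \cite{Zeldenrust}.

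Kushnir and Den{\`e}ve \cite{KD} proposed to do better by letting a spike correct the future error as well. With one type of slow current their network matches the value of a predictable input after each spike, and with two types it also matches the derivative. The price is a state space of dimension $(m+1)J$, part of which has to be tiled with neurons. Their estimates of the network size contain the factors $\omega^{-J}$ for $m=1$ and $\omega^{-2J}$ for $m=2$. They remark that one could go on to higher derivatives with still larger networks. This leaves open how the spike rate, the number of neurons and the number of synaptic types can be exchanged for one another.

Our answer has a simple informal reading. A smooth input produces about $nJ\nu$ bits per unit time. A spike can carry about $n$ bits in its timing and about $\ln(N/J)$ bits in the identity of its neuron. In addition, the rate cannot fall below a constant times $\nu$, however many neurons there are. Thus one more type of synaptic current adds as much to the content of a spike as multiplying the number of neurons by a constant. Sections \ref{sec:time} and \ref{sec:id} construct a network for each of the two ways of carrying information. Section \ref{sec:low} proves the lower bound, and section \ref{sec:pred} treats predictable inputs.

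The exponent $1/n$ alone is familiar from approximation theory and from higher-order sigma-delta modulation \cite{DD}, whose relation to spiking was discussed in \cite{CS}. What we add is the joint dependence on $m$, $N$ and $J$, with constants that depend on none of them. Uniformity in $m$ is where spikes differ from clocked bits. For a band-limited signal, one-bit sigma-delta modulation needs, and achieves, a rate of order $\ln(1/\omega)$ \cite{Gunturk,DGK}. Our network keeps a bounded rate as $\omega\to0$, provided that it has about $\ln(1/\omega)$ synaptic types.

It is known that spike times at a bounded rate can determine a band-limited signal. In time encoding, the decoder solves an inverse problem that depends on the spike times \cite{LT,SD,ASV}. In click modulation \cite{Logan} the decoder is linear, but the exact scheme relies on non-causal filters. Here the encoder is an integrate-and-fire neuron, and the decoder is a sum of fixed postsynaptic potentials with no delay. The constructions use two standard ideas, deadbeat feedback and predictive vector quantization \cite{GG}.

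The lower bound does not follow from counting one real number per spike. A recurrent network chooses its measurements adaptively, and about $\log_2 d$ adaptive continuous measurements suffice to recover a vector in $\mathbb{R}^d$ to any precision \cite{KNU}. We therefore use a property specific to thresholds, which is that a neuron spikes at the \emph{first} crossing. We are not aware of an earlier bound of this kind for recurrent networks with an arbitrary decoder.

\section{Network setup}\label{sec:setup}

We use the model of \cite{KD}. With $\rho_j$ the train of delta functions at the spikes of neuron $j$,
\begin{equation}
\dot V_i=-\lambda_0V_i+\bs F_i\cdot\bs c(t)+\sum_{j=1}^N\Omega^{\rm f}_{ij}\rho_j+\sum_{a=1}^m\sum_{j=1}^N\Omega^{(a)}_{ij}h^{(a)}_j,
\qquad \dot h^{(a)}_j=-\lambda_ah^{(a)}_j+\rho_j .
\label{eq:net}
\end{equation}
The rates $\lambda_0,\dots,\lambda_m$ are given, positive and distinct, and $\Lambda$ is the largest of them. We always have $n=m+1\geq2$. Neuron $i$ spikes when $V_i\geq T_i>0$, and the reset is $\Omega^{\rm f}_{ii}=-T_i$. If several neurons meet the condition at once, the one with the lowest index spikes, and its fast current acts before the condition is tested again. The state at $t=0$ is part of the design and does not depend on the input.

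The represented variable is the leaky integral $\bs x(t)\in\mathbb{R}^J$ of the input, defined by $\dot{\bs x}+\lambda_0\bs x=\bs c$. We also call $\bs x$ the input. Put
$$
p(s)=\prod_{a=0}^m(s+\lambda_a),\qquad L=p(d/dt),\qquad \K=\ker L=\text{span}\{e^{-\lambda_at}\}_{a=0}^m .
$$
Integrating (\ref{eq:net}) gives
\begin{equation}
V_i(t)=\bs F_i\cdot\bs x(t)+Z_i(t)+\sum_{j}\sum_{t^j_s\leq t}K_{ij}(t-t^j_s),
\label{eq:V}
\end{equation}
where $t^j_s$ are the spike times and $Z_i\in\K$ comes from the initial state. Choosing the weights is the same as choosing arbitrary kernels $K_{ij}\in\K$ with $K_{ii}(0)=-T_i$. A \emph{linear readout} has the same form,
\begin{equation}
\bar{\bs x}(t)=\bs Z(t)+\sum_j\sum_{t^j_s\leq t}\bs D_j(t-t^j_s),\qquad \bs Z,\bs D_j\in\K^J .
\label{eq:read}
\end{equation}
The decoders of \cite{KD} are of this type.

The \emph{population rate} $R$ is the upper limit, as $t\to\infty$, of the number of spikes in $[0,t]$ divided by $t$. If spikes accumulate in finite time we put $R=\infty$, so this case can be ignored in lower bounds. The letter $C$ denotes absolute constants, which may change from line to line.

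\section{Smoothness of the input and efficiency}\label{sec:res}

Between spikes the readout satisfies $L\bar{\bs x}=0$, so the part of the input that calls for spikes is $L\bs x$. Let $\X(M)$ be the set of functions $\bs x:\mathbb{R}\to\mathbb{R}^J$ that vanish for $t\leq0$, have a locally absolutely continuous derivative of order $n-1$, and satisfy $|L\bs x|_\infty\leq M$ almost everywhere. We write
$$
\nu=(M/\omega)^{1/n},\qquad \ell=\ln(N/J).
$$
The upper bound controls the error in every component. The lower bound assumes only that the root mean square over the components is controlled.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $N\geq J+1$ and $\nu\geq\Lambda$. There are a network (\ref{eq:net}), an initial state and a linear readout such that, for every $\bs x\in\X(M)$, we have $|\bs x(t)-\bar{\bs x}(t)|_\infty\leq\omega$ for all $t\geq0$ and}
\begin{equation}
R\leq C\nu\left(1+\frac{nJ}{n+\ell}\right).
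\label{eq:up}
\end{equation}

\medskip\noindent\textbf{Theorem 2.} \emph{Let $N\geq J$ and $\nu\geq C\Lambda$. Take any network (\ref{eq:net}), or any of the more general networks of section \ref{sec:low}, and any map from its entire spike train to an estimate $\bar{\bs x}$. If $|\bs x(t)-\bar{\bs x}(t)|_2\leq\omega\sqrt J$ for all $\bs x\in\X(M)$ and $t\geq0$, then for some $\bs x\in\X(M)$}
\begin{equation}
R\geq \frac{\nu}{C}\left(1+\frac{nJ}{\min\{n+\ln N,\ n^2+\ell\}}\right).
\label{eq:low}
\end{equation}

Since $\ln N=\ell+\ln J$, the two bounds agree up to an absolute constant if $N\geq J^2$, or $n\geq\ln J$, or $\ell\geq n^2$. In all cases their ratio is at most
$$
C\min\{n,\ 1+(\ln J)/n\}\leq C(1+\sqrt{\ln J}).
$$
In particular, for fixed $m$ the optimal rate has order $\nu(1+J/(1+\ell))$ for every $N>J$.

\section{Predicting from the last $n$ spikes. The pacemaker}\label{sec:tools}

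The two constructions share a choice of units, an interpolation bound and one auxiliary neuron. Put
$$
\Gamma=e^{12n},\qquad \eta=\Gamma^{-4},\qquad \varepsilon=\eta^2=\Gamma^{-8}.
$$
In sections \ref{sec:tools}--\ref{sec:id} the networks are built with time measured in units of $e^{-108}/\nu$ and the input in units of $\omega/\Gamma$. In these units
$$
0<\lambda_a\leq1,\qquad |L\bs x|_\infty\leq\varepsilon,
$$
and the allowed error is $\Gamma$. A constant factor in speed has thus bought a margin that is exponential in $n$. The next lemma, proved in the Appendix, shows that prediction amplifies errors by no more than an exponential factor.

\medskip\noindent\textbf{Lemma 1.} \emph{Let $0<\lambda_a\leq1$, and let $|s_i+i|\leq1/4$ for $i=0,\dots,n-1$.}

\emph{(a) Every $Z\in\K$ satisfies $|Z^{(k)}(t)|\leq\Gamma\max_i|Z(s_i)|$ for $|t|\leq2n$ and $0\leq k\leq n$.}

\emph{(b) If $g^{(n-1)}$ is absolutely continuous and $|Lg|\leq\varepsilon$ on $[-n,2]$, then $|g|\leq\Gamma(\max_i|g(s_i)|+\varepsilon)$ on $[0,2]$.}

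\emph{(c) There is a unique $P\in\K$ with $P(0)=1$ and $P(-1)=\dots=P(1-n)=0$. It is positive on $(-1,\infty)$.}

\medskip
The auxiliary neuron is a \emph{pacemaker}, which receives only its own excitatory current $h^{(1)}$. After a reset its voltage is a positive multiple of $(e^{-\lambda_1t}-e^{-\lambda_0t})/(\lambda_0-\lambda_1)$, which increases on $[0,1]$. With a suitable threshold and initial state it therefore fires with period $1/q$, where $q=\lceil e^{96}\rceil$, and with any desired phase.

Let $G\in\K$ agree for $t\geq0$ with the convolution of the $n$ one-sided exponentials $e^{-\lambda_at}$. Its Laplace transform is $1/p$. Filtering the spikes of the pacemaker with $G/q$ gives a continuous periodic function
$$
y(t)=\frac1{p(0)}+r(t).
$$
The ripple $r$ has mean zero, and its Fourier coefficients have modulus $1/|p(2\pi{\rm i}kq)|\leq(2\pi|k|q)^{-n}$. Summing over $k\neq0$ gives
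$$
|r|\leq q^{-n}\leq\varepsilon .
$$
We choose the phase so that $r(0)=0$. Then $r$ vanishes at all integer times. By (\ref{eq:V}) and (\ref{eq:read}), any multiple of $y$ can be added to the other voltages and to the readout.

\section{Small networks. Coding by the times of the spikes}\label{sec:time}

In this section each component $x$ of the input is given to a single neuron. The neuron fires almost periodically, and the input is carried by small shifts of its spikes. We choose its kernel so that the effect of earlier shifts on the next interspike interval vanishes to first order. Define
$$
W(t)=\int_{-1}^{t-1}P(s)\,ds,\qquad K(t)=W(t+1)-W(t),\qquad T=K(0)=W(1).
$$
Then $K\in\K$ and $0<T\leq\Gamma$. The function $W$ increases on $[0,\infty)$, and
\begin{equation}
W(0)=0,\qquad W'(1)=1,\qquad W'(0)=W'(-1)=\dots=W'(2-n)=0 .
\label{eq:crit}
\end{equation}
Since $W-W(\infty)\in\K$, the function $LW$ is the constant $\beta=p(0)W(\infty)$. Evaluating $LW$ at $0$ with Lemma 1(a) gives $|\beta|\leq2^n\Gamma$.

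The neuron has threshold $T$ and voltage
\begin{equation}
V(t)=x(t)-\bar x(t),\qquad \bar x(t)=\sum_{t_s\leq t}K(t-t_s)-\beta y(t).
\label{eq:timing}
\end{equation}
We specify the initial state by including fictitious spikes at $0,-1,-2,\dots$ in the sum. Since $\sum_{k\geq0}K(k)=W(\infty)$, formula (\ref{eq:timing}) gives $V=0$ just after each of them, as it does after a real spike.

To see the mechanism, take $m=1$ and let the decay rates tend to zero. Then $W=t^2/2$ and $T=1/2$. Without input or ripple, $\ddot V=1$ between spikes, and a spike lowers $\dot V$ by $1$. If the slope after one spike is $v$, the slope after the next is $\sqrt{1+v^2}-1\approx v^2/2$. We now prove a corresponding statement for all $m$.

We claim that every interspike interval is within $\eta$ of $1$. Suppose that this holds up to some spike, and shift time so that the last $n$ spikes are at $0=s_0>s_1>\dots>s_{n-1}$. Each difference $s_i-s_l$ is then within $n\eta$ of $l-i$. Let
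$$
\tilde V(t)=x(t)+\beta y(t)-\sum_{t_s\leq0}K(t-t_s)
$$
for all real $t$, with $K$ evaluated at negative arguments when necessary. From time $0$ until the next spike, $\tilde V=V$.

We have $\tilde V(0)=W(0)=0$. For $1\leq i\leq n-1$, the reset at $s_i$ gives $\tilde V(s_i)=-\sum_{l=0}^{i-1}K(s_i-s_l)$, and hence
\begin{equation}
\tilde V(s_i)-W(s_i)=-W(s_i+1)-\sum_{l=1}^{i-1}\bigl[W(s_i-s_l+1)-W(s_i-s_l)\bigr].
\label{eq:tele}
\end{equation}
For exactly periodic spikes, $s_l=-l$, the right-hand side telescopes to zero. Moreover, each of its arguments is then one of the critical points $2-n,\dots,0$ in (\ref{eq:crit}). There are fewer than $2n$ terms, and $|W''|\leq\Gamma$ near these points. Taylor's formula therefore gives
$$
|\tilde V(s_i)-W(s_i)|\leq n^3\Gamma\eta^2 .
$$
The function $g=\tilde V-W-\beta r$ differs from $x$ by an element of $\K$, so $|Lg|\leq\varepsilon$. By Lemma 1(b), on $[0,2]$,
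$$
|\tilde V-W|\leq\Gamma\bigl(n^3\Gamma\eta^2+2^n\Gamma\varepsilon+\varepsilon\bigr)+2^n\Gamma\varepsilon\leq\Gamma^3\eta^2<\eta/2 .
$$
On $[1-\eta,1+\eta]$ we have $W'\geq1-\Gamma\eta\geq1/2$. As $W$ is increasing, $\tilde V<T$ on $[0,1-\eta]$ and $\tilde V(1+\eta)>T$. The next spike thus falls within $\eta$ of $1$, which proves the claim.

The same estimate shows that the error $V$ stays in $[-\eta,T]\subset[-\Gamma,\Gamma]$. The $J$ coding neurons and the pacemaker fire at a total rate of at most $q+2J$, which is at most $CJ\nu$ in the original units. Any remaining neurons are left unconnected. This proves Theorem 1 when $\ell<72n$.

Returning to the original units, we can now let $m$ grow at a fixed firing rate. Let $\chi$ be the distribution function of a sum of $n$ independent variables uniform on $[0,2/\sigma]$. It rises from $0$ to $1$ during the time $2n/\sigma$.

\medskip\noindent\textbf{Corollary.} \emph{Let $B,\sigma>0$. For every $m\geq1$ there is a network of $J+1$ neurons with a linear readout and a fixed initial state that has the following property. If $|\bs z^{(k)}(t)|_\infty\leq B\sigma^k$ for $0\leq k\leq n$ and $t\geq0$, then the input $\bs x=\chi\bs z$ is represented with}
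$$
|\bs x-\bar{\bs x}|_\infty\leq Be^{-n},\qquad R\leq CJ(\sigma+\Lambda).
$$

Indeed, $|\chi^{(k)}|\leq\sigma^k$ for $k\leq n$, so Leibniz's rule gives $|L\bs x|_\infty\leq B(2\sigma+\Lambda)^n$. We can therefore take $\nu=e(2\sigma+\Lambda)$. By Bernstein's inequality, the hypothesis holds for signals bounded by $B$ with angular frequencies at most $\sigma$. It also holds for solutions of $\dot{\bs z}=\bs A\bs z$ bounded by $B$, the inputs of \cite{KD}, with $\sigma$ the operator norm of $\bs A$ for $|\cdot|_\infty$. The weights depend on $\bs A$ only through this bound.

\section{Large networks. Coding by the identity of the spiking neuron}\label{sec:id}

Now let $\ell\geq72n$. We put $b=\min\{J,\lfloor\ell/(72n)\rfloor\}$ and divide the components into $\lceil J/b\rceil$ blocks of size at most $b$. One spike will update a whole block. In this section $\bs x$ denotes the input of one block.

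The block has one neuron for each vector $\bs u$ with components in $\eta\mathbb{Z}\cap[-1,1]$. The whole network then has at most $1+J\Gamma^{5b}\leq Je^{72nb}\leq N$ neurons. If $\bs u_s$ is the neuron that spikes at $t_s$, the readout and the error are
$$
\bar{\bs x}(t)=\sum_{t_s\leq t}\bs u_sP(t-t_s),\qquad \bs e=\bs x-\bar{\bs x}.
$$
A common ramp $w$ decides when the block spikes, and a weak error signal decides which neuron does. With $\gamma=\varepsilon/b$ and $w_0(t)=(1-e^{-\lambda_0t})/\lambda_0$, we set
\begin{align*}
&V_{\bs u}=\gamma\,\bs u\cdot\bs e+w,\qquad T_{\bs u}=w_0(1)+\tfrac\gamma2|\bs u|_2^2,\\
&w(t)=\frac{p(0)}{\lambda_0}\,y(t)-\sum_{t_s\leq t}\Bigl(w_0(1)-\tfrac\gamma2|\bs u_s|_2^2\Bigr)e^{-\lambda_0(t-t_s)} .
\end{align*}
These voltages have the form (\ref{eq:V}), and a spike of $\bs u$ lowers $V_{\bs u}$ by exactly $T_{\bs u}$. Since
$$
V_{\bs u}-T_{\bs u}=w-w_0(1)+\tfrac\gamma2\bigl(|\bs e|_2^2-|\bs e-\bs u|_2^2\bigr),
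$$
the first neuron to reach its threshold is one whose vector is nearest to the current error.

We claim that all interspike intervals of the block are within $40\varepsilon$ of $1$, and that $|\bs e|_\infty\leq\eta$ and $|w|\leq\varepsilon$ just after each spike. The initial state is given by fictitious spikes of the neuron $\bs u=0$ at $0,-1,-2,\dots$, after each of which $\bs e=0$ and $w=0$.

For the induction step, take the last spikes $0=s_0>\dots>s_{n-1}$, fired by the neurons $\bs u_0,\dots,\bs u_{n-1}$. Define $\tilde{\bs e}(t)=\bs x(t)-\sum_{t_s\leq0}\bs u_sP(t-t_s)$ for all $t$. Then
$$
\tilde{\bs e}(s_i)=\bs e(s_i^+)-\sum_{l<i}\bs u_lP(s_i-s_l).
$$
Each argument of $P$ here is within $40n\varepsilon$ of one of its zeros $-1,\dots,1-n$. Thus $|\tilde{\bs e}(s_i)|_\infty\leq\eta+40n^2\Gamma\varepsilon\leq2\eta$, and Lemma 1(b) gives
$$
|\tilde{\bs e}|_\infty\leq\Gamma(2\eta+\varepsilon)\leq1\qquad\text{on }[0,2].
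$$
Until the next spike we have $|w-w_0|\leq3\varepsilon$, because $p(0)/\lambda_0\leq1$, $|r|\leq\varepsilon$ and $|w(0^+)|\leq\varepsilon$. For $t\leq2$, every $V_{\bs u}-T_{\bs u}$ is therefore within $5\varepsilon$ of $w_0(t)-w_0(1)$. Since $w_0'\geq e^{-2}$ on $[0,2]$, the next spike occurs within $40\varepsilon$ of $1$. It subtracts from $\bs e$ a nearest grid vector, leaving $|\bs e|_\infty\leq\eta$. The spiking neuron is reset to zero, so $|w|=\gamma|\bs u\cdot\bs e|\leq\varepsilon$. This proves the claim.

The error never exceeds $1\leq\Gamma$. The population rate is at most $q+2\lceil J/b\rceil\leq C(1+nJ/\ell)$, which is (\ref{eq:up}) in the original units. Theorem 1 is proved.

\section{Arbitrary feedback and arbitrary decoder. The lower bound}\label{sec:low}

From here on we use the original units. For Theorem 2 we only need that
$$
V_i(t)=\bs F_i\cdot\bs x(t)+Y_i(t),
$$
where, from each spike until the next, $Y_i$ follows a continuous function of time that is determined in a Borel way by the spikes so far. The firing rule is that of section \ref{sec:setup}. This allows any expansion of the dimensionality and any number of synaptic types. It also allows a deterministic simulator of the kind proposed in \cite{KD}, which is driven by the spikes and returns a locally bounded current.

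We will use two elementary estimates. The first concerns volumes. For $D\leq d$, a $D$-dimensional ball of radius $\varrho\sqrt d$ has volume at most $\varrho^D(2\pi ed/D)^{D/2}\leq\varrho^D18^{d/2}$. Put $\delta=e^{-9n}$. Then
\begin{equation}
\text{vol}(E)\leq(18\sqrt\delta)^d\leq e^{-3nd}
\label{eq:vol}
\end{equation}
for a measurable set $E$ in either of two cases:
\begin{itemize}
\item $E\subset\mathbb{R}^D$ with $d/2\leq D\leq d$, and $E$ has diameter at most $\delta\sqrt d$;
\item $E$ lies in a ball of radius $\sqrt d$ in $\mathbb{R}^d$, and its sections parallel to a fixed subspace of dimension at least $d/2$ all have diameter at most $\delta\sqrt d$.
\end{itemize}
The second counts sets of neurons. For $u\in\{n,n^2\}$ and $\kappa=uJ/(2(n^2+\ell))$,
\begin{equation}
\ln\binom N{\lfloor\kappa\rfloor}\leq\kappa\ln\frac{eN}\kappa\leq\kappa\bigl(1+\ell+\ln(n^2+\ell)\bigr)\leq uJ .
\label{eq:count}
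\end{equation}

\subsection{Test inputs}

We divide the positive time axis into windows of length $2H$, where $H=6e^{14}n/\nu$. Each window contains its right endpoint but not its left one. We build a difficult input one window at a time. Suppose that it has been fixed before the current window, whose centre is $t_c$. In the window we consider
\begin{equation}
\bs x(t)=\Gamma\omega\,(1-s^2)^n\sum_{k=0}^{n-1}\bs a_ks^k,\qquad s=\frac{t-t_c}H .
\label{eq:test}
\end{equation}
The coefficients form a vector $\bs a\in[-1,1]^d$, with $d=nJ$.

These functions vanish to order $n$ at the ends of the window. Apart from the factor $\Gamma\omega$, each component is a polynomial in $s$ of degree less than $3n$, whose coefficients have absolute sum at most $4^n$. Hence
$$
|L\bs x|_\infty\leq\Gamma\omega\,4^n(3n/H+\Lambda)^n\leq M
$$
if $\nu\geq2e^{14}\Lambda$. Any succession of such pieces belongs to $\X(M)$.

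Suppose that $\bs a$ and $\bs a'$ produce the same spikes in the window, and continue both inputs by zero. Their entire spike trains then coincide, so $|\bs x-\bs x'|_2\leq2\omega\sqrt J$ at all times. By Lagrange interpolation at $n$ equally spaced points, the coefficients of a vector polynomial of degree less than $n$ have norm at most $(3e)^n$ times its maximum on $[-\frac12,\frac12]$. On that interval $(1-s^2)^n\geq(3/4)^n$. Therefore
\begin{equation}
\text{the same spikes in the window}\quad\Longrightarrow\quad|\bs a-\bs a'|_2\leq\frac{2(4e)^n}\Gamma\sqrt d\leq\delta\sqrt d .
\label{eq:close}
\end{equation}

\subsection{What one spike can reveal}

A \emph{stage of order $j$} consists of a Borel set $E\subset[-1,1]^{d-j}$ of values of $d-j$ of the coefficients, together with affine formulas for the other $j$. We require that all the resulting vectors $\bs a$ lie in the cube and produce the same first $j$ spikes in the window, with the same neurons at the same times. The volume of the stage is the $(d-j)$-dimensional volume of $E$.

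Two neurons belong to the same \emph{class} if their feedforward vectors are positive multiples of each other. Let $N'\leq N$ be the number of classes. The following lemma says that a spike need not cost the set of possible inputs more than one dimension and a polynomial factor of volume. It is proved in the Appendix.

\medskip\noindent\textbf{Lemma 2.} \emph{Let $j\leq d-2$. If the points of a stage of order $j$ that produce a further spike in the window have volume $v>0$, then there is a stage of order $j+1$ with volume at least $v/Q$, where $Q=20N'd^4$.}

\medskip
We start from the whole cube and apply the lemma as long as $j<d/2$ and at least half of the current volume produces a further spike. The stage of order $j$ has volume at least $2^d(2Q)^{-j}$.

If we stop at some $j<d/2$, then at least half of this stage produces exactly the same spikes throughout the window. By (\ref{eq:close}) and (\ref{eq:vol}), $(2Q)^{-j}\leq e^{-3nd}$. Whether or not we stop early, some input (\ref{eq:test}) thus produces at least
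\begin{equation}
\min\left\{\frac d2,\ \frac{3nd}{\ln(40N'd^4)}\right\}
\label{eq:spikes}
\end{equation}
spikes in the window. Since $N'\leq N$ and $J\leq N$, this is at least $n^2J/(C(n+\ln N))$.

We can also apply the argument to inputs whose $J$ components are equal. On such inputs the network acts as a network with $J=1$, scalar weights $\sum_\alpha F_{i\alpha}$ and error at most $\omega$. There are then at most three classes, one for each sign of the weight and one for zero. With $d=n$ and $N'\leq3$, formula (\ref{eq:spikes}) gives at least $n/C$ spikes, whatever the number of neurons.

\subsection{How many neurons must take part}

Take $u=n^2$ in (\ref{eq:count}) and $k=\lfloor\kappa\rfloor\leq J/2$. For a set $S$ of $k$ neurons, let $E_S$ be the set of $\bs a$ for which only neurons of $S$ spike in the window.

If two points of $E_S$ give the same functions $\bs F_i\cdot\bs x$ for all $i\in S$, then they give the same spikes, by induction on the spikes. This condition confines their difference to a subspace of codimension at most $nk\leq d/2$. By (\ref{eq:close}) and (\ref{eq:vol}), $\text{vol}(E_S)\leq e^{-3nd}$. There are at most $e^{nd}$ sets $S$, so the $E_S$ do not cover the cube. Some input therefore produces more than $n^2J/(2(n^2+\ell))$ spikes.

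In every window we now choose an input that attains the largest of our three spike counts. Later choices do not affect earlier spikes. Dividing by the length $2H=Cn/\nu$ gives (\ref{eq:low}), and Theorem 2 is proved.

\section{Temporally structured input. How much predictability can save}\label{sec:pred}

The difficult inputs of the last section keep producing new information, whereas the inputs of \cite{KD} obey a known equation. An unrestricted decoder could extrapolate those indefinitely. A linear readout cannot, and we now show that it needs nearly as many spikes as before.

Let $\bs A$ be block diagonal. Each block is either the number zero or the generator of a plane rotation with angular frequency at most $\sigma$. The case $\bs A=0$, with constant inputs, is included.

\medskip\noindent\textbf{Theorem 3.} \emph{Let $N\geq J$ and $\nu\geq C\max\{\Lambda,\sigma\}$. For any kernels $\bs D_1,\dots,\bs D_N\in\K^J$ there is a solution of $\dot{\bs x}=\bs A\bs x$ with $|L\bs x|_\infty\leq M$ that has the following property. Every spike train, however it is produced, whose readout (\ref{eq:read}) satisfies $|\bs x-\bar{\bs x}|_2\leq\omega\sqrt J$ for all large $t$ has}
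$$
R\geq\frac{\nu}{Cn}\left(1+\frac{nJ}{n^2+\ell}\right).
$$

When they are switched on slowly enough, these inputs belong to $\X(2M)$, so Theorem 1 applies to them. A network tailored to $\bs A$ can therefore improve on the rate (\ref{eq:up}) by at most a factor $Cn^2$, and by at most $Cn$ when $\ell\geq n^2$.

To prove the theorem we choose the input at random. The matrix $p(\bs A)$ is invertible, so we may prescribe $\bs f=L\bs x=p(\bs A)\bs x$. We take $\bs f(0)/M$ uniform on the product of the intervals $[-1,1]$ and unit discs belonging to the blocks. Then $\bs f(t)$ has the same distribution at all times.

Put $h=4e^{10}/\nu$ and divide time into windows of length $(n+1)h$. For a given window, let $\varphi$ be the convolution of $n+1$ uniform densities of width $h$, translated to that window. Define
$$
\bs v=\frac1M\int\varphi(t)\bs f(t)\,dt .
$$
We may assume $\sigma h\leq1$. The averaging then rotates each block and multiplies it by a factor between $(2\sin\frac12)^{n+1}\geq2^{-n}$ and $1$. So $|\bs v|_2\leq\sqrt J$, and $\bs v$ has a density bounded by $2^{nJ}$.

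Let $L^*=p(-d/dt)$. We have $\int|L^*\varphi|\leq(2/h+\Lambda)^n\leq(e^{-10}\nu)^n$. If the error is at most $\omega\sqrt J$ in the window, integration by parts gives
$$
\Bigl|\bs v-\frac1M\int(L^*\varphi)\,\bar{\bs x}\,dt\Bigr|_2\leq e^{-10n}\sqrt J\leq\tfrac12\delta\sqrt J .
$$
The initial state and the spikes before the window contribute an element of $\K^J$ to $\bar{\bs x}$, and it integrates to zero against $L^*\varphi$. A spike of neuron $j$ in the window contributes a vector in the span of the values of $\bs D_j$, which has dimension at most $n$.

Take $u=n$ in (\ref{eq:count}) and $k=\lfloor\kappa\rfloor$, so that $nk\leq J/2$. If at most $k$ neurons spike in the window, then $\bs v$ is within $\frac12\delta\sqrt J$ of one of at most $e^{nJ}$ fixed subspaces of dimension at most $J/2$. Call the window \emph{costly} if $\bs v$ is not this close to any of them. By (\ref{eq:vol}) with $d=J$, a window fails to be costly with probability at most
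$$
e^{nJ}\,2^{nJ}e^{-3nJ}<1/2 .
$$
Being costly depends only on the input and the kernels. By Fatou's lemma, there is an input for which the costly windows have upper density at least $1/2$. Every sufficiently late costly window contains at least $k+1\geq(1+\kappa)/2$ spikes. Hence $R\geq(1+\kappa)/(4(n+1)h)$, which proves Theorem 3.

\section{Discussion}

Synaptic types and neurons, which grow together in \cite{KD}, can be varied separately. More synaptic types improve the dependence of the rate on the accuracy, and for this $J+1$ neurons are enough. More neurons improve its dependence on the dimensionality of the input, but only logarithmically.

The exponent $(m+1)J$, which appears in \cite{KD} as the dimensionality of the state space, has a counterpart that does not depend on the construction. In the regime of Theorem 2, a worst-case rate of at most $\mu\nu$ forces $n+\ln N\geq nJ/(C\mu)$. By Theorem 1, $N\geq Je^{nJ}$ neurons suffice for a rate of order $\nu$. Thus, for large $J$, a rate independent of $J$ requires a network exponential in $(m+1)J$. The size need not grow as $\omega\to0$, and further neurons save at most a constant factor.

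The results have several limitations. They concern high accuracy, where the population fires many times per membrane time constant, while the slow-current networks of \cite{KD} were derived for interspike intervals longer than this constant. Our networks need precisely tuned and possibly large weights of both signs, no noise or delays, and a prescribed initial state. We give no learning rule, and no guarantee for inputs outside $\X(M)$. The timing code relies on shifts that are exponentially small in $m$, and the constants, which we did not optimize, are far too large for practical use. Finally, we have not closed the gap between (\ref{eq:up}) and (\ref{eq:low}) that remains when $N<J^2$ and $\sqrt\ell<n<\ln J$.

\section{Appendix}

\subsection{Proof of Lemma 1}

We use the Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ}. For distinct real $\lambda_a$ and complex $s_i$,
$$
\det\bigl(e^{-\lambda_as_i}\bigr)_{a,i=0}^{n-1}=c_\lambda\prod_{i<l}(s_l-s_i)\int\exp\Bigl(-\sum_{a,i}\lambda_as_i|U_{ai}|^2\Bigr)dU ,
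$$
where $dU$ is the Haar probability measure on the $n\times n$ unitary matrices and $c_\lambda\neq0$ depends only on the rates.

For our real nodes the determinant is nonzero. So there is a unique $P_i\in\K$ equal to $1$ at $s_i$ and to $0$ at the other nodes. By Cramer's rule,
$$
P_i(z)=\prod_{l\neq i}\frac{z-s_l}{s_i-s_l}\ \Bigl\langle\exp\Bigl(-(z-s_i)\sum_a\lambda_a|U_{ai}|^2\Bigr)\Bigr\rangle ,
$$
where the brackets denote an average with respect to a probability measure. Taking $s_l=-l$ and $i=0$ proves (c).

The sum in the exponent lies in $[0,1]$. For $|z|\leq3n$ we have $|z-s_l|\leq4n$, and also $|s_i-s_l|\geq|i-l|/2$. Hence
$$
\sum_i|P_i(z)|\leq e^{4n}\sum_i\frac{(8n)^{n-1}}{i!\,(n-1-i)!}=e^{4n}\frac{(16n)^{n-1}}{(n-1)!}\leq e^{8n}.
$$
Cauchy's estimate on circles of radius $n$, with $k!\leq n^k$, proves (a) with $e^{8n}$ in place of $\Gamma$.

For (b), write $g(t)=Z(t)+\int_{-n}^tG(t-s)Lg(s)\,ds$ with $Z\in\K$. For $t\geq0$ we have $0\leq G(t)\leq t^{n-1}/(n-1)!$. The integral is therefore at most $\varepsilon(n+2)^n/n!\leq\varepsilon e^{2n}$ in modulus on $[-n,2]$. On $[0,2]$ this gives
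$$
|g|\leq e^{8n}\bigl(\max_i|g(s_i)|+\varepsilon e^{2n}\bigr)+\varepsilon e^{2n}\leq\Gamma\bigl(\max_i|g(s_i)|+\varepsilon\bigr).
$$

\subsection{Proof of Lemma 2}

Write $\bs z\in[-1,1]^D$, with $D=d-j$, for the free coefficients of the stage. Let $v_*$ be the supremum of the volumes of stages of order $j+1$. We will show that $v\leq18N'd^4v_*$, which proves the lemma.

Fix a class, with common direction $\bs F$ (possibly zero). We consider the points $\bs z$ whose next spike lies in the window and comes from this class. Until that spike, the functions $Y_i$ do not depend on $\bs z$. A neuron of the class is thus at or above threshold exactly when $\bs F\cdot\bs x(t)$ is at or above a fixed continuous function of time. Given the class, the time of the spike and the value of $\bs F\cdot\bs x$ at that time determine which neuron fires. By (\ref{eq:test}),
$$
\bs F\cdot\bs x(t)=\Gamma\omega(1-s^2)^n\Bigl(g_0(s)+\sum_{\mu=1}^Dg_\mu(s)z_\mu\Bigr),
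$$
with polynomials $g_\mu$ of degree less than $n$. Below, $\mu$ and $\mu'$ run from $1$ to $D$. Wherever the $g_\mu(s)$ are not all zero, let $\mu_*$ maximize $|g_\mu(s)|$, and put $\psi_\mu(t)=g_\mu(s)/|g_{\mu_*}(s)|$.

\emph{Spikes at one given time $t$.} The points that fire at $t$ have volume at most $2Dv_*$. To see this, suppose first that $\bs F\cdot\bs x(t)$ depends on $\bs z$. Replacing $z_{\mu_*}$ by $\bs\psi(t)\cdot\bs z\in[-D,D]$ preserves volume. Fixing this new coordinate gives a stage of order $j+1$, so Fubini's theorem gives the bound. If $\bs F\cdot\bs x(t)$ does not depend on $\bs z$, we fix $z_1$ instead.

If all the $g_\mu$ vanish identically, the class can fire at only one time, the first at which its condition holds, and the bound just proved is enough. Otherwise we mark the following times:
\begin{itemize}
\item the time of the $j$-th spike (the start of the window if $j=0$) and the end of the window;
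\item between these, the zeros of those polynomials among $g_\mu$, $g_\mu\pm g_{\mu'}$ and $g'_\mu g_{\mu'}-g_\mu g'_{\mu'}$ that are not identically zero.
\end{itemize}
There are at most $2nD^2+2\leq3d^3$ marked times.

\emph{Spikes between two consecutive marked times.} On such an open interval we can keep $\mu_*$ fixed. Then $\psi_{\mu_*}$ is constantly $1$ or constantly $-1$, and each $\psi_\mu$ is monotone with values in $[-1,1]$. Let $\zeta(t)\in[0,2D]$ be the sum of the variations of the $\psi_\mu$ from the start of the interval to $t$. The firing condition takes the form $\bs\psi(t)\cdot\bs z\geq\theta(t)$ with $\theta$ continuous, and it holds with equality at the spike. To a point $\bs z$ that fires at time $t$ we assign
$$
\xi(\bs z)=\zeta(t)-\theta(t)\in[-D,3D].
$$
Suppose that another point $\bs z'$ fires at an earlier time $t'$ in the interval. At that time $\bs z$ was still below threshold. Therefore
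\begin{align}
0<\bs\psi(t')\cdot(\bs z'-\bs z)&=\theta(t')-\theta(t)+(\bs\psi(t)-\bs\psi(t'))\cdot\bs z\notag\\
&\leq\theta(t')-\theta(t)+\zeta(t)-\zeta(t')=\xi(\bs z)-\xi(\bs z').
\label{eq:first}
\end{align}

This inequality has two consequences. First, $\xi$ determines the time of the spike. A level set of $\xi$ lies in the hyperplane $\bs\psi(t)\cdot\bs z=\theta(t)$, and it becomes a stage of order $j+1$ when $z_{\mu_*}$ is eliminated. Second, two distinct points that differ only in the coordinate $\mu_*$ must fire at different times, and for them (\ref{eq:first}) gives
$$
|z_{\mu_*}-z'_{\mu_*}|\leq|\xi(\bs z)-\xi(\bs z')| .
$$

Consider the map that replaces $z_{\mu_*}$ by $\xi(\bs z)$. It is Borel and injective, so its image is Borel. By the second consequence it does not decrease the length of any subset of a line parallel to the axis $\mu_*$, and hence it does not decrease volume. By the first, each section of its image at fixed $\xi$ has volume at most $v_*$. The points that fire in the interval thus have volume at most $4Dv_*$.

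Summing over marked times, intervals and classes gives $v\leq N'\cdot3d^3\cdot6Dv_*\leq18N'd^4v_*$, as required.

\begin{thebibliography}{99}

\bibitem{Boerlin} M.~Boerlin, C.~K. Machens and S.~Den{\`e}ve, ``Predictive coding of dynamical variables in balanced spiking networks,'' \emph{PLoS Comput. Biol.} \textbf{9} (2013) e1003258.

\bibitem{Kadmon} J.~Kadmon, J.~Timcheck and S.~Ganguli, ``Predictive coding in balanced neural networks with noise, chaos and delays,'' arXiv:2006.14178.

\bibitem{Calaim} N.~Calaim, F.~A. Dehmelt, P.~J. Gon\c{c}alves and C.~K. Machens, ``The geometry of robustness in spiking neural networks,'' \emph{eLife} \textbf{11} (2022) e73276.

\bibitem{Zeldenrust} F.~Zeldenrust, B.~Gutkin and S.~Den{\`e}ve, ``Efficient and robust coding in heterogeneous recurrent networks,'' \emph{PLoS Comput. Biol.} \textbf{17} (2021) e1008673.

\bibitem{KD} L.~Kushnir and S.~Den{\`e}ve, ``Learning temporal structure of the input with a network of integrate-and-fire neurons,'' arXiv:1912.10262.

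\bibitem{DD} I.~Daubechies and R.~DeVore, ``Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order,'' \emph{Ann. of Math.} \textbf{158} (2003) 679--710.

\bibitem{CS} D.~B. Chklovskii and D.~Soudry, ``Neuronal spike generation mechanism as an oversampling, noise-shaping A-to-D converter,'' \emph{Adv. Neural Inf. Process. Syst.} \textbf{25} (2012).

\bibitem{Gunturk} C.~S. G{\"u}nt{\"u}rk, ``One-bit sigma-delta quantization with exponential accuracy,'' \emph{Comm. Pure Appl. Math.} \textbf{56} (2003) 1608--1630.

\bibitem{DGK} P.~Deift, C.~S. G{\"u}nt{\"u}rk and F.~Krahmer, ``An optimal family of exponentially accurate one-bit sigma-delta quantization schemes,'' arXiv:1001.5079.

\bibitem{LT} A.~A. Lazar and L.~T. T{\'o}th, ``Perfect recovery and sensitivity analysis of time encoded bandlimited signals,'' \emph{IEEE Trans. Circuits Syst. I} \textbf{51} (2004) 2060--2073.

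\bibitem{SD} S.~Saxena and M.~Dahleh, ``Real-time decoding of an integrate and fire encoder,'' \emph{Adv. Neural Inf. Process. Syst.} \textbf{27} (2014).

\bibitem{ASV} K.~Adam, A.~Scholefield and M.~Vetterli, ``Encoding and decoding mixed bandlimited signals using spiking integrate-and-fire neurons,'' arXiv:1910.09413.

\bibitem{Logan} B.~F. Logan, ``Click modulation,'' \emph{AT\&T Bell Lab. Tech. J.} \textbf{63} (1984) 401--423.

\bibitem{GG} A.~Gersho and R.~M. Gray, \emph{Vector Quantization and Signal Compression}, Kluwer, 1992.

\bibitem{KNU} D.~Krieg, E.~Novak and M.~Ullrich, ``How many continuous measurements are needed to learn a vector?,'' arXiv:2412.06468.

\bibitem{HC} Harish-Chandra, ``Differential operators on a semisimple Lie algebra,'' \emph{Amer. J. Math.} \textbf{79} (1957) 87--120.

\bibitem{IZ} C.~Itzykson and J.-B. Zuber, ``The planar approximation. II,'' \emph{J. Math. Phys.} \textbf{21} (1980) 411--421.

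\end{thebibliography}
\end{document}
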